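# Row-wise testing without sparsity in multivariate regression with random-sign effects

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Tests for the rows of a high-dimensional multivariate regression usually require a sparse coefficient matrix or information about the covariate distribution. This paper shows that many responses can replace both, provided that the coefficients and errors have independent symmetric signs. Two procedures based on quadratic forms control the false discovery rate in finite samples, for every design and for coefficients and errors of arbitrary magnitude. Their power is studied in a random-effects model with $n$ samples, $p$ Gaussian covariates and at least of order $(\log p)^4$ responses.

When $p/n^2$ stays below $1/2$, the first procedure detects weak rows under any nonsingular covariate covariance, even if every row is nonzero. For independent covariates, Gaussian effects and errors, and $p=o(n^2)$, it attains the exact detection boundary.

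When $p$ is polynomially larger than $n^2$, the effect variances need not be identifiable. For independent covariates, Gaussian errors of unknown variance and $s$ equally strong Gaussian rows, where $s$ diverges and is polynomially smaller than $n^2$, we find the exact limiting power envelope of all procedures that control the false discovery rate conditionally on the design without assuming sparsity. The second procedure, which takes exponential time, attains the envelope with $s(\log n)^4$ responses. It can have full power when no test of a single row has power above its level.

*Some key words:* E-value; False discovery rate; Multiple phenotypes; Power envelope; Random effect; Variance component.

## 1. INTRODUCTION

Molecular studies now record thousands of expression or protein levels on each of a few hundred individuals. A central aim is to find the variants or regulators that act on many of these responses, usually with a small effect on each. There is little reason to expect the number of such covariates to be small relative to the sample size, and their joint distribution is seldom known.

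Consider the model
$$
Y=1_n\mu^{\rm T}+XB+\Upsilon, \tag{1}
$$
with responses $Y\in\mathbb R^{n\times D}$, design $X\in\mathbb R^{n\times p}$, coefficients $B\in\mathbb R^{p\times D}$ and errors $\Upsilon=(\epsilon_{k,d})$. The problem is to test
$$
H_{0,i}:B_{i,\cdot}=0\qquad(i=1,\ldots,p)
$$
with control of the false discovery rate.

Xia et al. (2018) gave an asymptotic solution for fixed $D$ and independent errors. Their theory takes the number $s$ of nonzero rows to be $o(n^{1/3}/\log p)$ and requires accurate estimates of $pD$ inverse regressions. Bellec & Romon (2021) let $D$ grow, under $sD+s\log(p/s)=o(n)$, with a known covariate covariance or a sparse column of its inverse. For one response and unknown covariance, sparsity of order at most $n^{1/2}/\log p$ is needed for confidence intervals of parametric length (Cai & Guo, 2017). Knockoff methods need no sparsity, but require either $p\le n$ (Barber & Candès, 2015) or the distribution of the covariates (Candès et al., 2018).

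Some assumption is unavoidable. If the $i$th column of $X$ lies in the span of the others, then every $B$ has the same mean $XB$ as a matrix whose $i$th row vanishes. We replace sparsity by the assumption that the signs of the effects and errors are independent and symmetric. Random signs are familiar from the theory of the lasso (Candès & Plan, 2009), and the coefficients in the simulations of Xia et al. (2018) are generated in this way. Under this assumption we obtain three results.

First, the false discovery rate can be controlled exactly for every $X$, with no restriction on the number or size of the effects and no moment conditions; see Theorem 1.

Second, with many responses the problem behaves like a low-dimensional one as long as $p/n^2$ stays below $1/2$. For Gaussian designs with arbitrary nonsingular covariance, weak rows are detected even when $s=p\gg n$; see Theorem 2. For a Gaussian model with independent covariates and $p=o(n^2)$, dropping sparsity does not change even the constant in the detection boundary; see Theorem 3.

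Third, far beyond $n^2$ covariates there is a price, and Theorem 4 determines it exactly for independent Gaussian covariates, effects and errors. Let $s$ rows have effect variance $\tau$, where $s\to\infty$ and $s$ is polynomially smaller than $n^2$. Let $\sigma^2$ be the error variance and put $\theta=n\tau/\sigma^2$. With enough responses, the best limiting power of a procedure that has false discovery rate at most $\alpha$ given $X$, whatever the effect and error variances, is
$$
\min\{1,\alpha\max(1,\rho)\},\qquad \rho=\lim\frac{s\{\theta-\log(1+\theta)\}}{2\log(p/n^2)}. \tag{2}
$$
For every finite $\rho$, no test of a single row that is valid in the same sense has limiting power above its level, however large $D$ is. Yet for $\rho>1/\alpha$ all active rows can be discovered together.

The closest earlier work concerns estimation. Quadratic forms that annihilate nuisance variance components go back to Rao (1971). Pal & Vaidyanathan (2015) and Fengler et al. (2021) showed that covariance information permits the recovery of supports with nearly $n^2$ elements. Chen et al. (2022) and Luo et al. (2024) studied the associated identifiability transition. These recovery results rely on sparsity or a known noise level, and they provide no error control when identifiability fails, which is the situation described by (2).

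## 2. ROW-WISE TEST STATISTICS

### 2.1. Notation and definitions

Throughout, $n\ge4$, $p\ge3$, $D\ge2$, and $\alpha\in(0,1)$ is fixed. Write $x_j$ and $y_d$ for the columns of $X$ and $Y$, and $|\cdot|_q$ for the vector $l_q$-norm. For symmetric matrices, $\langle A,M\rangle={\rm tr}(AM)$, while $\|\cdot\|_F$ and $\|\cdot\|$ are the Frobenius and spectral norms. Positive constants $c$ and $C$ may change from line to line.

For a closed convex cone $\mathcal K$, let $P_{\mathcal K}$ be the projection onto $\mathcal K$. The *unit projection* of $M$ is $P_{\mathcal K}(M)/\|P_{\mathcal K}(M)\|_F$, or zero if $P_{\mathcal K}(M)=0$. It maximizes $\langle A,M\rangle$ over $A\in\mathcal K$ with $\|A\|_F\le1$. The maximum is $\|P_{\mathcal K}(M)\|_F$, which also equals the distance from $M$ to the polar cone.

Let $\mathcal A$ be the space of symmetric $n\times n$ matrices with zero diagonal and zero row sums. It has dimension $n(n-3)/2$ and is orthogonal to the centring matrix $H=I_n-1_n1_n^{\rm T}/n$. Put $z_j=P_{\mathcal A}(x_jx_j^{\rm T})$.

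Let $\mathcal H_0=\{i:B_{i,\cdot}=0\}$. A rejection set $\mathcal R$ has false discovery proportion ${\rm FDP}=|\mathcal R\cap\mathcal H_0|/(|\mathcal R|\vee1)$, and the false discovery rate is its expectation.

### 2.2. Construction of test statistics

Error control will need only the following condition.

*Condition 1.* Let $\mathcal F$ be generated by $X$ and the absolute values of all entries of $B$ and $\Upsilon$. Given $\mathcal F$, the signs of the nonzero entries are independent and uniform on $\{-1,1\}$.

For $T\subset\{1,\ldots,p\}$, define the cone
$$
\mathcal K_T=\{A=A_0-tH:\ A_0\in\mathcal A,\ t\ge0,\ x_j^{\rm T}Ax_j\le0\text{ for all }j\notin T\}.
$$
If $T\subset\mathcal H_0$ and $A\in\mathcal K_T$, then $Q_d=y_d^{\rm T}Ay_d$ satisfies
$$
E(Q_d\mid\mathcal F)=\sum_{j\notin T}B_{j,d}^2\,x_j^{\rm T}Ax_j+\sum_k\epsilon_{k,d}^2A_{k,k}\le0 . \tag{3}
$$
Positive values of $Q_d$ are therefore evidence that $T$ contains a nonzero row, and no coefficient has to be estimated.

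To accumulate this evidence we use a mixture of products, as in testing by betting (Waudby-Smith & Ramdas, 2024). Set
$$
\delta=(144+\log\log p)^{-1},\qquad f(x)=(1+x-\delta x^2)I(|x|\le\delta),\qquad \lambda_l=(1+\delta)^lD^{-1/2}.
$$
For a set $\mathcal D$ of responses, define
$$
e(A,\mathcal D)=\sum_{l=-p}^p\frac1{4(1+l^2)}\prod_{d\in\mathcal D}f(\lambda_l\,y_d^{\rm T}Ay_d). \tag{4}
$$

**PROPOSITION 1.** *Suppose that Condition 1 holds. Let $\mathcal G$ be generated by $\mathcal F$ and the responses outside a fixed set $\mathcal D$. If $T\subset\mathcal H_0$ and $A\in\mathcal K_T$ are $\mathcal G$-measurable, then $E\{e(A,\mathcal D)\mid\mathcal G\}\le1$.*

## 3. MULTIPLE TESTING WITH ERROR RATE CONTROL

### 3.1. Multiple testing algorithms

*Algorithm 1* treats the rows separately and applies the step-up rule of Wang & Ramdas (2022). It runs in polynomial time.

*Step 1.* Let $A_i$ be the unit projection of $x_ix_i^{\rm T}$ onto $\{A\in\mathcal A:x_j^{\rm T}Ax_j=0\text{ for all }j\ne i\}$. This is the normalized residual from the regression of $z_i$ on the other $z_j$. Put $e_i=e(A_i,\{1,\ldots,D\})$.

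*Step 2.* Find the largest $k\ge1$ such that at least $k$ of the $e_i$ are at least $p/(\alpha k)$, and reject the corresponding hypotheses. If there is no such $k$, reject nothing.

When $p$ exceeds $\dim\mathcal A$, the residuals in Step 1 typically vanish. *Algorithm 2* instead selects a candidate set and bounds the number of null rows in it, in the spirit of Goeman & Solari (2011).

*Step 1.* Let $Z$ be the average of $y_dy_d^{\rm T}$ over $d\le D/2$, and put $\hat\tau_j=\langle z_j,Z\rangle/\|z_j\|_F^2$, with $0/0=0$. Define
$$
\mathcal C=\Big\{j:\hat\tau_j\ge\max_l\hat\tau_l/\log p\Big\},\qquad \hat V=\sum_{j\in\mathcal C}\hat\tau_jz_j+\frac{\langle H,Z\rangle}{n-1}H .
$$
If $\mathcal C$ is empty, reject nothing.

*Step 2.* For $T\subset\mathcal C$, let $A_T$ be the unit projection of $\hat V$ onto $\mathcal K_T$, and put $e_T=e(A_T,\{d:d>D/2\})$. Let $\hat k$ be the smallest $k\ge0$ such that $e_T\ge p^2/\alpha$ for every $T\subset\mathcal C$ of size $k+1$. The requirement is vacuous at $k=|\mathcal C|$, so $\hat k\le|\mathcal C|$.

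*Step 3.* Reject all of $\mathcal C$ with probability
$$
\min\{1,\ \alpha(1-1/p)|\mathcal C|/\hat k\},
$$
taken to be one if $\hat k=0$. Otherwise reject nothing.

Step 2 may take time exponential in $|\mathcal C|$. The purpose of this algorithm is to establish what is statistically possible.

### 3.2. Finite-sample error rate control

**THEOREM 1.** *Under Condition 1, both algorithms satisfy $E({\rm FDP}\mid\mathcal F)\le\alpha$, for all $n$, $p$, $D$ and every design $X$.*

*Remark 1.* Correlated responses are allowed if they form known blocks. It is enough that the joint law be invariant, given $X$, under a sign change of any row of $B$ or $\Upsilon$ within any one block. One then sums $Q_d$ within blocks before forming (4), and splits the responses by blocks in Algorithm 2. The proof is unchanged. Dependence that extends across all the responses is not covered.

*Remark 2.* The constant 144 guards against the least favourable magnitudes, and it makes (4) very conservative unless $D$ is large. The power results below are asymptotic in $D$, and no claim is made about numerical performance with few responses.

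## 4. ASYMPTOTIC POWER

### 4.1. Fewer than $n^2/2$ covariates

Power is studied as $n\to\infty$, with $p\ge n$, under the following strengthening of Condition 1.

*Condition 2.* The rows of $X$ are independent $N(0,\Sigma)$ vectors, and $\Sigma^{-1}=(\omega_{i,j})$ exists. We have $B_{i,d}=\tau_i^{1/2}\zeta_{i,d}$ and $\epsilon_{k,d}=\sigma\zeta'_{k,d}$. The variables $\zeta_{i,d}$ and $\zeta'_{k,d}$ are symmetric, have unit variance, and are independent of each other and of $X$. For a constant $K$, each satisfies $E\exp(\zeta^2/K)\le2$, and $K^{-1}\le\sigma^2\le{\rm var}(Y_{k,d})\le K$.

Let $\mathcal S=\{i:\tau_i>0\}$ and $\Lambda={\rm diag}(\tau_1,\ldots,\tau_p)$. The *power* of a procedure is $E\{|\mathcal R\cap\mathcal S|/(|\mathcal S|\vee1)\}$. Put
$$
V={\rm cov}(y_d\mid X)=\sigma^2I_n+\sum_j\tau_jx_jx_j^{\rm T},\qquad v={\rm var}(Y_{k,d})+n\|\Lambda^{1/2}\Sigma\Lambda^{1/2}\| .
$$

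**THEOREM 2.** *Suppose that Condition 2 holds, that $p\le(1-\eta)n^2/2$ for a constant $\eta>0$, and that $D\ge(\log p)^4$. There is a constant $C_0=C_0(K,\eta)$ such that, with probability tending to one, Algorithm 1 rejects every $H_{0,i}$ for which*
$$
n\tau_i\ge C_0\,\omega_{i,i}\,v\,(\log p/D)^{1/2}.
$$

Neither $|\mathcal S|$ nor the structure of $\Sigma^{-1}$ is restricted. If the eigenvalues of $\Sigma$ are bounded above and below and $n\max_j\tau_j=O(1)$, the requirement becomes $n\tau_i\ge C(\log p/D)^{1/2}$. Individual coefficients may then be much smaller than $n^{-1/2}$.

The next theorem identifies the constant for independent covariates.

**THEOREM 3.** *Let $X$ have independent $N(0,1)$ entries and let the errors be independent $N(0,\sigma^2)$. Let each index belong to $\mathcal S$ independently with probability $p^{-\beta}$, where $\beta\in(0,1)$, and let the rows in $\mathcal S$ have independent $N(0,\tau)$ entries, with $X$, $B$ and $\Upsilon$ independent. Put $v_0=\sigma^2+p^{1-\beta}\tau$. Suppose that $K^{-1}\le\sigma^2\le v_0\le K$, $D\ge(\log p)^4$, $p/n^2\to\kappa\in[0,1/2)$, and*
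$$
n\tau/v_0=2(r\log p/D)^{1/2}
$$
*for a constant $r>0$.*

*(i) If $(1-2\kappa)r>\beta$, the power of Algorithm 1 tends to one.*

*(ii) If $r<\beta$, every procedure with false discovery rate at most $\alpha$ in this model has power at most $\alpha+o(1)$, even if it uses $\beta$, $\tau$ and $\sigma^2$.*

For $p=o(n^2)$ the two bounds meet. A procedure that is valid for all designs and magnitudes then has the same detection boundary as the best procedure tailored to the true model.

### 4.2. Many more than $n^2$ covariates

Call a possibly randomized procedure *honest* if, for every fixed $X$, its false discovery rate is at most $\alpha$ whenever the $B_{i,d}\sim N(0,\tau_i)$ and $\epsilon_{k,d}\sim N(0,\sigma^2)$ are independent, for all $\tau_1,\ldots,\tau_p\ge0$ and $\sigma^2>0$. An honest test of a single $H_{0,i}$ is one that has level $\alpha$ in the same sense. Both algorithms are honest by Theorem 1. Define
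$$
\psi(x)=\{x-\log(1+x)\}/2,\qquad L=\log(p/n^2).
$$

**THEOREM 4.** *Suppose that Condition 2 holds with $\Sigma=I_p$, and that $\tau_i=\tau$ for all $i\in\mathcal S$. Put $s=|\mathcal S|$ and $\theta=n\tau/\sigma^2$. Assume that, for constants $\gamma>2$, $\eta\in(0,1)$ and $\rho\in(0,\infty)$,*
$$
\log p/\log n\to\gamma,\qquad s\to\infty,\qquad s\le n^{2-\eta},\qquad s\psi(\theta)/L\to\rho .
$$
*Let $\pi^*=\min\{1,\alpha\max(1,\rho)\}$.*

*(i) If $D\ge s(\log n)^4$, Algorithm 2 returns exactly $\mathcal S$ with probability at least $\pi^*-o(1)$.*

*If in addition the effects and errors are Gaussian, the following hold uniformly in $D$.*

*(ii) Every honest procedure satisfies ${\rm pr}(\mathcal R\ne\emptyset)\le\pi^*+o(1)$. In particular, its power is at most $\pi^*+o(1)$.*

*(iii) For each $i\in\mathcal S$, every honest test of $H_{0,i}$ rejects with probability at most $\alpha+o(1)$.*

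The form of $\rho$ has a simple explanation. A set of $k$ active rows changes the distribution of a response by a Kullback–Leibler divergence of about $k\psi(\theta)$. Roughly $pe^{-k\psi(\theta)}$ null columns of $X$ look like draws from the changed distribution, and of the order of $n^2$ such columns suffice to reproduce its covariance exactly. Hence up to $L/\psi(\theta)\approx s/\rho$ active rows can be exchanged for many tiny effects and a smaller error variance. The proof shows that no larger number can. The data can therefore certify that at most a fraction $1/\rho$ of $\mathcal S$ is null, although they cannot certify any particular member.

*Remark 3.* By (iii), a procedure that controls the familywise error rate in the honest sense has power at most $\alpha+o(1)$. For $\rho>1/\alpha$, Algorithm 2 has power tending to one, and with probability tending to one it does not randomize. That a group may be significant when none of its members is was emphasized, for a single response, by Meinshausen (2015).

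*Remark 4.* Parts (ii) and (iii) use both the conditioning on $X$ and the fact that $\sigma^2$ is unknown. They do not apply to methods whose validity comes from averaging over a known law of $X$. Theorems 2–4 do not cover the intermediate range $n^2/2\le p\le n^{2+o(1)}$, and we do not know whether an honest polynomial-time procedure can attain $\pi^*$.

## APPENDIX

### Technical lemmas

We use Gaussian concentration, Bernstein's inequality and the usual singular value bounds for Gaussian matrices without further comment; see Vershynin (2018). We also use the inequality of Bonami (1970): a polynomial $Q$ of degree at most two in independent uniform signs, or in Gaussian variables, satisfies
$$
E(Q^4)\le81\{E(Q^2)\}^2. \tag{A1}
$$

**LEMMA A1.** *(a) If $E(Q)\le0$ and (A1) holds, then $E\{f(Q)\}\le1$.*

*(b) If $|l|\le p$ and $\lambda_l\max_{d\in\mathcal D}|Q_d|\le\delta$, where $Q_d=y_d^{\rm T}Ay_d$, then*
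$$
\log e(A,\mathcal D)\ge\lambda_l\sum_{d\in\mathcal D}Q_d-(1/2+2\delta)\lambda_l^2\sum_{d\in\mathcal D}Q_d^2-\log\{4(1+l^2)\}.
$$

*Proof.* Let $b^2=E(Q^2)$. If $b\ge2\delta$, the Paley–Zygmund inequality gives
$$
{\rm pr}(|Q|>\delta)\ge{\rm pr}(Q^2>b^2/4)\ge1/144 .
$$
Hence $E\{f(Q)\}\le(1+\delta)(1-1/144)\le1$.

Now let $b<2\delta$. Since $x+x^4/4\ge-3/4$,
$$
1+x-\delta x^2+x^4/3\ge1/4-\delta x^2+x^4/12\ge0 .
$$
The left-hand side therefore dominates $f$ on the whole line, and $E\{f(Q)\}\le1-\delta b^2+27b^4\le1$, because $27b^2\le108\delta^2\le\delta$.

For (b), the inequality $\log(1+u)\ge u-u^2/2-|u|^3/2$ for $|u|\le1/3$ gives $\log f(x)\ge x-(1/2+2\delta)x^2$ for $|x|\le\delta$. Retain the $l$th term of (4). □

**LEMMA A2.** *Under Condition 2, fix $X$ and a symmetric $A$ with $A1_n=0$ and $\|A\|_F\le1$. The variables $U_d=y_d^{\rm T}Ay_d-\langle A,V\rangle$ are independent and centred, with sub-exponential norm at most $C\|V\|$. For any $D'$ of them and $1\le t\le D'$, with probability at least $1-Ce^{-t}$,*
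$$
\Big|\frac1{D'}\sum U_d\Big|\le C\|V\|(t/D')^{1/2},\qquad \frac1{D'}\sum|U_d|\le C\|V\|,\qquad \max|U_d|\le C\|V\|(t+\log D').
$$

*Proof.* Write $y_d-\mu_d1_n=G\zeta$, where $G=(X\Lambda^{1/2},\sigma I_n)$. Then $GG^{\rm T}=V$ and $\|G^{\rm T}AG\|_F\le\|V\|$. The Hanson–Wright inequality (Rudelson & Vershynin, 2013) bounds the sub-exponential norm of $\zeta^{\rm T}M\zeta-{\rm tr}(M)$ by $C\|M\|_F$. Bernstein's inequality and a union bound give the rest. □

**LEMMA A3.** *Let $\mathcal E$ be a subspace of the traceless symmetric matrices and let $g\sim N(0,I_n)$. Then*
$$
{\rm pr}\Big\{\big|\|P_{\mathcal E}(gg^{\rm T})\|_F^2-2\dim\mathcal E\big|>n^{5/3}\Big\}\le C\exp(-cn^{1/3}).
$$

*Proof.* Put $F(g)=\|P_{\mathcal E}(gg^{\rm T})\|_F$. Summing over an orthonormal basis gives $E(F^2)=2\dim\mathcal E$. Let $\tilde F$ be $F$ composed with the projection onto the ball of radius $2n^{1/2}$. It is $4n^{1/2}$-Lipschitz and equals $F$ outside an event of probability at most $e^{-n/2}$. Thus $E(\tilde F^2)=2\dim\mathcal E+o(1)$ and ${\rm var}(\tilde F)\le16n$. Apply Gaussian concentration to $\tilde F$ at the deviation $n^{2/3}/10$. □

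Write $W_j=x_jx_j^{\rm T}-|x_j|_2^2I_n/n$ for the traceless part of $x_jx_j^{\rm T}$.

**LEMMA A4.** *Let $\Sigma=I_p$, $p\ge n^2$ and $\log p=O(\log n)$, and fix $a\in(0,1)$. With probability tending to one, every $w$ with at most $n^{2-a}$ nonzero entries satisfies*
$$
\Big|\big\|\textstyle\sum_jw_jz_j\big\|_F^2-n^2|w|_2^2\Big|\le n^{2-a/4}|w|_2^2 .
$$
*The same holds with $W_j$ in place of $z_j$.*

*Proof.* We use the following case of Theorem 3.3 of Adamczak et al. (2011), numbered as in the arXiv version. Let $u_1,\ldots,u_p\in\mathbb R^N$ be independent centred vectors whose one-dimensional marginals have bounded sub-exponential norm. Let $q\le\min(p,N)$ and $t\in(0,1)$. Outside an event of probability at most
$$
C\exp(-cq^{1/2})+2\,{\rm pr}\Big(\max_j\big||u_j|_2^2/N-1\big|\ge t\Big),
$$
all unit vectors $w$ with at most $q$ nonzero entries satisfy
$$
\Big|N^{-1}\big|\textstyle\sum_jw_ju_j\big|_2^2-1\Big|\le C(q/N)^{1/2}\log\{epN^{1/2}q^{-3/2}\}+t .
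$$
Take $u_j=2^{-1/2}z_j$ or $2^{-1/2}W_j$, so that $N=n^2/2+O(n)$. The marginal condition follows from the Hanson–Wright inequality. Take $q=\lfloor n^{2-a}\rfloor$ and $t=2n^{-1/3}$, and apply Lemma A3. □

The last lemma is the net theorem of Haussler & Welzl (1987), specialized to half-spaces.

**LEMMA A5.** *Draw $q$ independent points from a distribution on $\mathbb R^N$, and let $b\ge8/q$. The probability that some closed half-space of probability at least $b$ contains none of the points is at most $2(2q+1)^{N+1}2^{-bq/2}$.*

### Proofs of Proposition 1 and Theorem 1

Given $\mathcal G$, the $Q_d$ with $d\in\mathcal D$ are independent polynomials of degree at most two in uniform signs. Their means are nonpositive by (3). By (A1) and Lemma A1(a), each product in (4) has conditional mean at most one. The weights sum to less than one, which proves Proposition 1.

In Algorithm 1, $A_i\in\mathcal K_{\{i\}}$, and every rejected index satisfies $e_i\ge p/(\alpha|\mathcal R|)$. Hence
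$$
{\rm FDP}\le(\alpha/p)\sum_{i\in\mathcal H_0}e_i,
$$
and the right-hand side has conditional mean at most $\alpha$.

In Algorithm 2, condition on $\mathcal F$ and the first half of the responses. Let $k_0=|\mathcal C\cap\mathcal H_0|$, and let $T_k$ consist of the $k$ smallest indices of $\mathcal C\cap\mathcal H_0$. If $\hat k<k_0$, then $e_{T_k}\ge p^2/\alpha$ for some $1\le k\le k_0$. By Proposition 1 and Markov's inequality, this has probability at most $\alpha/p$. If $\hat k\ge k_0$, the mean of FDP over the randomization in Step 3 is at most $\alpha(1-1/p)$. Adding the two bounds completes the proof. □

### Proof of Theorem 2

Put $m_i=x_i^{\rm T}A_ix_i$. Given the other columns, $x_i=u+\omega_{i,i}^{-1/2}g$, where $u$ is fixed and $g\sim N(0,I_n)$. The space
$$
\mathcal E=\{A\in\mathcal A:\ Au=0,\ x_j^{\rm T}Ax_j=0\text{ for all }j\ne i\}
$$
has dimension at least $n(n-3)/2-n-p$. It is contained in the space that defines $A_i$, so
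$$
m_i\ge\|P_{\mathcal E}(x_ix_i^{\rm T})\|_F=\omega_{i,i}^{-1}\|P_{\mathcal E}(gg^{\rm T})\|_F .
$$
By Lemma A3 and a union bound, with probability tending to one,
$$
\omega_{i,i}^2m_i^2\ge n^2-2p-5n-n^{5/3}\qquad(i=1,\ldots,p). \tag{A2}
$$
With $\Psi=\Lambda^{1/2}\Sigma\Lambda^{1/2}$, we also have $\|X\Lambda^{1/2}\|\le\{{\rm tr}(\Psi)\}^{1/2}+2(n\|\Psi\|)^{1/2}$ with probability tending to one, and then $\|V\|\le8v$. Fix a design with these properties.

Let $i$ satisfy the condition of the theorem, and put $Q_d=y_d^{\rm T}A_iy_d$. Its mean is $\tau_im_i$, and for large $n$,
$$
(\eta^{1/2}C_0/2)\,v(\log p/D)^{1/2}\le\tau_im_i\le\tau_i|x_i|_2^2\le8v .
$$
Apply Lemma A2 with $t=2\log p$. Outside an event of probability $O(p^{-2})$,
$$
\sum_dQ_d\ge(\eta^{1/2}C_0/2-C)\,v(D\log p)^{1/2},\qquad \max_d|Q_d|\le U=Cv\log(pD).
$$
The variables $Q_d^2I(|Q_d|\le U)$ lie in $[0,U^2]$ and have means at most $Cv^2$. By Bernstein's inequality, their sum exceeds $2CDv^2$ with probability at most $\exp\{-cD/\log^2(pD)\}=O(p^{-2})$.

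Choose $l$ so that $\lambda_l$ lies between $(\log p/D)^{1/2}/v$ and twice that value. Since $K^{-1}\le v\le(n+1)K$, we have $|l|=O(\delta^{-1}\log p)$. Moreover, $\lambda_lU=O\{(\log p)^{-1/2}\}$, which is eventually below $\delta$. Lemma A1(b) gives
$$
\log e_i\ge(\eta^{1/2}C_0/2-C)\log p,
$$
with $C$ not depending on $C_0$. For large enough $C_0$, this implies $e_i\ge p/\alpha$, which guarantees rejection. A union bound over $i$ finishes the proof. □

### Proof of Theorem 3

Put $\bar s=p^{1-\beta}$, so that $|\mathcal S|/\bar s\to1$ in probability. Let $X_{\mathcal S}$ denote the active columns. We have
$$
\big\|X_{\mathcal S}X_{\mathcal S}^{\rm T}-|\mathcal S|I_n\big\|=O_{\rm p}\{n+(n\bar s)^{1/2}\}.
$$
Since $n\tau\to0$ and $\bar s\tau\le K$, it follows that
$$
\|V-v_0I_n\|=o_{\rm p}(1). \tag{A3}
$$
These statements also hold conditionally on $i\in\mathcal S$, for any given $i$.

(i) Condition on $i\in\mathcal S$ and put $u=(1-2\kappa)^{1/2}n\tau$. Given $X$ and $\mathcal S$, the variables $Q_d=y_d^{\rm T}A_iy_d$ are independent. By (A2) and (A3), their mean lies between $\{1-o_{\rm p}(1)\}u$ and $\tau|x_i|_2^2=o_{\rm p}(1)$. Their variance is $2\|V^{1/2}A_iV^{1/2}\|_F^2=2v_0^2+o_{\rm p}(1)$, and their sub-exponential norms are $O_{\rm p}(1)$. As $Du^2\to\infty$,
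$$
\sum Q_d\ge\{1-o_{\rm p}(1)\}Du,\qquad \sum Q_d^2=\{2+o_{\rm p}(1)\}Dv_0^2,\qquad \max|Q_d|=O_{\rm p}(\log D).
$$
Choose $\lambda_l=\{1+O(\delta)\}u/(2v_0^2)$. Then $|l|=O(\delta^{-1}\log\log p)$ and $\lambda_l\log D=o(\delta)$. Lemma A1(b) yields
$$
\log e_i\ge\{1-o_{\rm p}(1)\}Du^2/(4v_0^2)=\{(1-2\kappa)r-o_{\rm p}(1)\}\log p .
$$
By exchangeability of the rows, all but $o_{\rm p}(\bar s)$ active rows have $e_i\ge2p^\beta/\alpha$. With probability tending to one there are more than $\bar s/2$ such rows, and Step 2 then rejects them all.

(ii) This is a likelihood ratio argument of the kind used for sequence models; compare Arias-Castro & Chen (2017). Let $\ell_i$ be the likelihood ratio of $i\in\mathcal S$ against $i\notin\mathcal S$, given $X$, $\mu$ and $\mathcal S\setminus\{i\}$. When $i\in\mathcal S$, put $\theta_i=\tau x_i^{\rm T}(V-\tau x_ix_i^{\rm T})^{-1}x_i$. Then, in distribution,
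$$
\log\ell_i=\theta_i\chi_D^2/2-(D/2)\log(1+\theta_i)=\{r+o_{\rm p}(1)\}\log p,
$$
because (A3) gives $\theta_i=\{1+o_{\rm p}(1)\}n\tau/v_0$.

Fix $r'\in(r,\beta)$ and let $F_i=\{i\in\mathcal R,\ |\mathcal R|\le\bar s\log p\}$. A change of measure on $\{\ell_i\le p^{r'}\}$ gives, uniformly in $i$,
$$
{\rm pr}(F_i,\ i\in\mathcal S)\le o(p^{-\beta})+2p^{r'-\beta}{\rm pr}(F_i).
$$
Since $\sum_i{\rm pr}(F_i)\le\bar s\log p$, summation shows that $E\{|\mathcal R\cap\mathcal S|\,I(|\mathcal R|\le\bar s\log p)\}=o(\bar s)$. On the event $|\mathcal R|>\bar s\log p$ we have ${\rm FDP}\ge1-o_{\rm p}(1)$, so that event has probability at most $\alpha+o(1)$. □

### Proof of Theorem 4

*Preliminaries.* For $y<1$, let $G(y)=\int_0^1t(1-yt)^{-1}\,{\rm d}t$. This function is increasing, and
$$
-\log(1-y)-y=y^2G(y),\qquad \psi(x)=x^2G(-x)/2 .
$$
Thus $\psi(x)/x^2$ is decreasing, and $x^2/\{4(1+x)\}\le\psi(x)\le x^2/4$ for $x\ge0$. The assumptions therefore give $cL\le s\theta^2\le C(L+L^2/s)$. Since $L/\log n\to\gamma-2$,
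$$
\theta s^{1/2}\ge c(\log n)^{1/2},\qquad \theta s^{1/2}=o(\log n),\qquad s\tau=o(1). \tag{A4}
$$

With probability tending to one, $|x_j|_2^2/n$ and $h_j=x_j^{\rm T}Hx_j/(n-1)$ are $1+o(1)$ uniformly in $j$, and
$$
\|X_{\mathcal S}\|^2/n\le\{1+(s/n)^{1/2}+n^{-1/4}\}^2\le1+Cn^{-\eta/8}s^{1/2}. \tag{A5}
$$
In particular, $\|V\|=O(1+\theta)=O(\log n)$. We work on this event, intersected with the events of Lemma A4 for the finitely many exponents used below.

*Step 1: small sets of rows can be erased.* Fix $\nu\in(0,1)$ and put $k=\min\{s,\lfloor(1-\nu)s/\rho\rfloor\}$. Fix $T\subset\mathcal S$ of size $k$ and a set $J$ of at least $p/(2\log n)$ indices outside $\mathcal S$. We claim that, with probability tending to one, there are $\sigma'^2>0$ and $\tau'_j\ge0$ such that
$$
V=\sigma'^2I_n+\tau\sum_{j\in\mathcal S\setminus T}x_jx_j^{\rm T}+\sum_{j\in J}\tau_j'x_jx_j^{\rm T}. \tag{A6}
$$

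Choose $\nu'>0$ with $(1+\nu')^2(1-\nu)<1-\nu/2$. Put $\theta_1=(1+\nu')\theta$ and $\Gamma=(\theta_1/n)\sum_{j\in T}W_j$. By Lemma A4, $\|\Gamma\|_F^2=\{1+o(1)\}k\theta_1^2$. The eigenvalues $\gamma_l$ of $\Gamma$ are at least $-2k\theta_1/n=o(1)$. Conditionally on $X_{\mathcal S}$, we may therefore define $P_1=N(0,I_n+\Gamma)$ and $P_0=N(0,I_n)$. Under $P_1$, the log likelihood ratio $\log({\rm d}P_1/{\rm d}P_0)$ has mean $\sum_l\psi(\gamma_l)$ and variance $\|\Gamma\|_F^2/2=o(L^2)$.

The mean equals $\{1+o(1)\}k\psi(\theta_1)$ with probability tending to one, as the following two cases show.

- If $k\le n^{1/2}$, then $k$ eigenvalues are $\{1+o(1)\}\theta_1$. The others are $O(k\theta/n)$ and contribute $O(k^2\theta^2/n)=o(1)$.
- If $k>n^{1/2}$, then (A4) and (A5) give $\theta_1\to0$ and $\|\Gamma\|\to0$. Both quantities are then asymptotic to $k\theta_1^2/4$.

Since $k\psi(\theta_1)\le\{(1+\nu')^2(1-\nu)+o(1)\}L$, Chebyshev's inequality gives
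$$
P_1\{\log({\rm d}P_1/{\rm d}P_0)>(1-\nu/2)L\}\to0 . \tag{A7}
$$

Let $A\ne0$ be traceless and symmetric. Under $P_1$, the variable $\xi=x^{\rm T}Ax-\langle A,\Gamma\rangle$ is centred and satisfies (A1). By the Cauchy–Schwarz and Hölder inequalities,
$$
P_1(\xi\ge0)\ge\frac{(E|\xi|)^2}{4E(\xi^2)}\ge\frac1{324}.
$$
Together with (A7), this gives
$$
P_0(\xi\ge0)\ge b=c\,e^{-(1-\nu/2)L}
$$
uniformly in $A$.

Now $b|J|\ge cn^2e^{\nu L/2}/\log n$, which is of larger order than $n^2\log p$. Apply Lemma A5 to the points $W_j$ $(j\in J)$ in the space of traceless symmetric matrices. With probability tending to one, every closed half-space with $\Gamma$ on its boundary contains one of these points. By the separation theorem, $\Gamma=\sum_{j\in J}w_jW_j$ for some $w_j\ge0$ with sum one. This passage from half-space probabilities to convex hulls is standard; see Hayakawa et al. (2023).

Set $\tau_j'=\sigma^2w_j/(1+\nu')$, so that $\sum_{j\in J}\tau_j'W_j=\tau\sum_{j\in T}W_j$. Then (A6) holds with
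$$
\sigma'^2=\sigma^2+\frac\tau n\sum_{j\in T}|x_j|_2^2-\frac1n\sum_{j\in J}\tau_j'|x_j|_2^2\ge\sigma^2\Big\{1-\frac{1+o(1)}{1+\nu'}\Big\}>0 .
$$

*Step 2: proof of (ii) and (iii).* In the Gaussian model, (A6) provides a second parameter with the same law of $Y$ given $X$, for every $D$. Under that parameter, all rows in $T$ and all rows outside $\mathcal S\cup J$ are null. Choosing $T$ to contain $i$ proves (iii).

For an honest procedure, (A6) likewise gives
$$
E\bigg\{\frac{|\mathcal R\cap T|+|\mathcal R\setminus(\mathcal S\cup J)|}{|\mathcal R|\vee1}\bigg\}\le\alpha+o(1),
$$
uniformly in $T$, $J$ and $D$. Divide the complement of $\mathcal S$ into $M=\lfloor\log n\rfloor$ nearly equal sets. Average over these choices of $J$ and over all $T\subset\mathcal S$ of size $k$. Each index is counted in the numerator with frequency at least $\min(k/s,1-1/M)$, so
$$
\min(k/s,\,1-1/M)\,{\rm pr}(\mathcal R\ne\emptyset)\le\alpha+o(1).
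$$
Let $n\to\infty$ and then $\nu\to0$ to obtain (ii).

*Step 3: the pilot estimate.* From now on $D\ge s(\log n)^4$. We have
$$
E(\hat\tau_j\mid X)-\tau_j=\tau\,x_j^{\rm T}\Big(\sum_{l\in\mathcal S\setminus\{j\}}z_l\Big)x_j\Big/\|z_j\|_F^2 .
$$
The matrix in parentheses is traceless and independent of $x_j$, and by Lemma A4 its Frobenius norm is at most $2ns^{1/2}$. The Hanson–Wright inequality shows that the display is $O_{\rm p}(\tau s^{1/2}\log n/n)$ uniformly in $j$. By Lemma A2 and (A4), also uniformly in $j$,
$$
\frac{|\hat\tau_j-E(\hat\tau_j\mid X)|}{\tau}=O_{\rm p}\Big\{\frac{1+\theta}{\theta}\Big(\frac{\log p}{D}\Big)^{1/2}\Big\}=O_{\rm p}\{(\log n)^{-3/2}\}.
$$
Thus $\max_j|\hat\tau_j-\tau_j|=o_{\rm p}(\tau/\log p)$, and ${\rm pr}(\mathcal C=\mathcal S)\to1$. Because $\hat k\le|\mathcal C|$, this already proves (i) when $\rho\le1$.

The projection of $V$ onto $\mathcal A\oplus\mathbb RH$ is
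$$
V_+=\tau\sum_{j\in\mathcal S}z_j+v_1H,\qquad v_1=\sigma^2+\tau\sum_{j\in\mathcal S}h_j=\sigma^2+o(1).
$$
Lemma A4, and Lemma A2 applied to $H/(n-1)^{1/2}$, give
$$
\|\hat V-V_+\|_F=o_{\rm p}(\theta s^{1/2}). \tag{A8}
$$

*Step 4: few null columns resemble a large set of active rows.* Let $\rho>1$, fix $\nu\in(0,\rho-1)$, and now put $k=\lceil(1+\nu)s/\rho\rceil$, which is eventually at most $s$. Choose $\nu'\in(0,1)$ with $(1-\nu')^2(1+\nu)>1+\nu/2$, and put $\theta_2=(1-\nu')\theta$. For $T\subset\mathcal S$ of size $k$, define
$$
M_T=\frac1n\sum_{j\in T}z_j,\qquad J_T=(\mathcal S\setminus T)\cup\{j\notin\mathcal S:x_j^{\rm T}M_Tx_j>k\theta_2\}.
$$
All estimates below are uniform in $T$.

Lemma A4 gives $\|M_T\|_F^2=\{1+o(1)\}k$. Since $z_j=P_{\mathcal A}(W_j)$, its two assertions and Pythagoras' theorem also give
$$
\Big\|M_T-n^{-1}\sum_{j\in T}W_j\Big\|_F\le2n^{-\eta/8}s^{1/2}.
$$
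By (A5), the largest eigenvalue of $M_T$ is at most $1+\phi$, where $\phi=Cn^{-\eta/8}s^{1/2}$ satisfies $\theta\phi\to0$.

Put $u=\theta_2/(1+\theta_2)$. The integral defining $G$ shows that $G\{u(1+\phi)\}\le G(u)/(1-\theta_2\phi)$. As $M_T$ is traceless, for $x\sim N(0,I_n)$ independent of $X_{\mathcal S}$,
$$
\log E\{\exp(u\,x^{\rm T}M_Tx/2)\mid X_{\mathcal S}\}\le\tfrac12u^2\|M_T\|_F^2\,G\{u(1+\phi)\}\le\{1+o(1)\}\tfrac12ku^2G(u).
$$
Direct calculation gives $u\theta_2-u^2G(u)=2\psi(\theta_2)$, and hence $u^2G(u)\le u\theta_2\le4\psi(\theta_2)$. Chernoff's bound now yields
$$
{\rm pr}(x^{\rm T}M_Tx>k\theta_2\mid X_{\mathcal S})\le\exp[-\{1-o(1)\}k\psi(\theta_2)]\le e^{-(1+\nu/2)L}.
$$

Thus $|J_T\setminus\mathcal S|$ is conditionally binomial with mean at most $n^2e^{-\nu L/2}$. A binomial variable exceeds $t$ with probability at most $2^{-t}$ whenever $t$ is at least six times its mean. Take $t=6n^2e^{-\nu L/2}+2s$ and a union bound over at most $2^s$ sets. For some constant $a\in(0,1)$, with probability tending to one,
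$$
\max_T|T\cup J_T|\le n^{2-a}. \tag{A9}
$$

*Step 5: large sets of rows cannot be erased.* Let $m_T=\|P_{\mathcal K_T}(V_+)\|_F$. We show that
$$
\min_Tm_T\ge(\nu'/2)\,\sigma^2\theta k^{1/2}. \tag{A10}
$$
We may assume that $m_T\le\sigma^2\theta k^{1/2}$, so that $m_T=O(\log n)$.

Within $\mathcal A\oplus\mathbb RH$, the polar cone of $\mathcal K_T$ is generated by $H$ and the matrices $z_j+h_jH$ $(j\notin T)$. Hence there are $w_0,w_1,\ldots,w_p\ge0$, with $w_j=0$ for $j\in T$, such that
$$
m_T^2=\Big\|\sum_{j=1}^p\Delta_jz_j\Big\|_F^2+(n-1)\Big(w_0+\sum_{j=1}^pw_jh_j-v_1\Big)^2,\qquad \Delta_j=w_j-\tau_j .
$$
The second term shows that $\sum_{j\ge1}w_j\le\sigma^2+o(1)$. In particular, $|\Delta|_1=O(1)$.

Order the coordinates of $\Delta$ by decreasing magnitude and split them into blocks of size $q=\lfloor n^{2-a/4}\rfloor$. The $l_2$-norms of all blocks after the first sum to at most $|\Delta|_1q^{-1/2}$. Applying Lemma A4 with exponent $a/4$ to each block gives
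$$
|\Delta|_2\le2m_T/n+5|\Delta|_1q^{-1/2}=O(n^{a/8-1}).
$$
The sets $T$ and $J_T$ are disjoint. By (A9), Lemma A4 with exponent $a$, and polarization,
$$
\Big|\Big\langle M_T,\sum_{j\in J_T}\Delta_jz_j\Big\rangle\Big|\le n^{1-a/4}k^{1/2}|\Delta|_2=o(k^{1/2}).
$$
For $j\in T$ we have $\Delta_j=-\tau$. For $j\notin T\cup J_T$ we have $\Delta_j=w_j\ge0$ and $\langle M_T,z_j\rangle\le k\theta_2$. Therefore
$$
\begin{aligned}
m_T\|M_T\|_F&\ge-\Big\langle M_T,\sum_j\Delta_jz_j\Big\rangle\\
&\ge n\tau\|M_T\|_F^2-o(k^{1/2})-k\theta_2\{\sigma^2+o(1)\}=\{\nu'-o(1)\}\sigma^2k\theta,
\end{aligned}
$$
where the last step uses $\theta k^{1/2}\to\infty$. Dividing by $\|M_T\|_F=\{1+o(1)\}k^{1/2}$ proves (A10).

*Step 6: proof of (i).* The maximizing property of the unit projection gives $\langle A_T,V\rangle\ge m_T-2\|\hat V-V_+\|_F$. Since $\langle A_T,H\rangle\le0$, we also have $\langle A_T,V\rangle\le\|\tau\sum_{j\in\mathcal S}z_j\|_F$. By (A4), (A8) and (A10), with probability tending to one,
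$$
2\le\langle A_T,V\rangle\le C\log n
$$
for all $T\subset\mathcal S$ of size $k$.

Condition on $X$ and the first half of the responses. Apply Lemma A2, with $t=2s$, to the remaining $D'\ge D/2$ responses, and take a union bound over $T$. With probability tending to one, the variables $Q_d=y_d^{\rm T}A_Ty_d$ satisfy, for all $T$,
$$
\sum Q_d\ge D',\qquad \max|Q_d|\le U=C(s+\log D)\log n,\qquad \sum Q_d^2\le U\sum|Q_d|\le CD'U\log n .
$$

Let $\lambda_l$ be the largest grid point not exceeding $\min\{D^{-1/2},c/(U\log n)\}$, where $c$ is a small constant. Then $n^{-3}\le\lambda_lD^{1/2}\le1$, so $|l|=O(\delta^{-1}\log n)$, and eventually $\lambda_lU\le\delta$. Lemma A1(b) gives
$$
\log e_T\ge\lambda_lD/4-O(\log\log n).
$$
Because $D\ge s(\log n)^4$,
$$
\frac{\lambda_lD}{\log n}\ge c\min\bigg\{\frac{D^{1/2}}{\log n},\ \frac{D}{(s+\log D)(\log n)^3}\bigg\}\to\infty .
$$
Hence $e_T\ge p^2/\alpha$ for all these $T$, and $\hat k\le k-1\le(1+\nu)s/\rho$.

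Algorithm 2 therefore returns $\mathcal S$ with probability at least $\min\{1,\alpha\rho/(1+\nu)\}-o(1)$. Letting $\nu\to0$ proves (i). □
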